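# The Exact Finite-Sample Error of the Distributionally Robust Value in Selecting CATE Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributionally Robust Metric (DRM) of Huang et al. compares estimators of the Conditional Average Treatment Effect (CATE) through worst-case expectations over Kullback–Leibler (KL) balls. Its finite-sample guarantee assumes that a dual multiplier stays away from zero, and its constant is exponential in the inverse multiplier. Later distribution-free bounds leave a constant in the exponent undetermined. This paper determines the worst-case error exactly. Take $m$ observations with range $R$, a level $\delta\le 1/2$ and a radius $\epsilon\ge5$, which covers every radius in the DRM experiments. The worst-case $(1-\delta)$-quantile of the underestimation error equals $R\,\Psi_\epsilon(1-\delta^{1/m})$, where $\Psi_\epsilon(s)$ is the robust value of a Bernoulli$(s)$ variable. The identity extends to every positive radius once $m$ passes an explicit threshold. The bound holds for all these radii simultaneously, so the radius may be chosen from the data. At each such radius, overestimation by the same margin has probability at most $\delta^2$. Adding the margin to the empirical value gives an upper confidence bound that is exactly minimax in finite samples.

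## 1 Introduction

Personalized decisions rely on CATE estimates, and many estimators compete for this task. Since counterfactual outcomes are missing, ordinary validation cannot rank them. Huang, Leung, Wang, Li and Wu [1] bound the two unobservable terms of an estimator's mean squared error by KL-robust values $\mathcal V^0(\hat\tau)$ and $\mathcal V^1(\hat\tau)$. The DRM replaces these values by empirical versions $\hat{\mathcal V}^t(\hat\tau)$. An empirical value that is too small makes a poor estimator look safe, which raises a question: ***How far below the true robust value can the empirical one fall?***

Theorem 4.5 of [1] gives a first answer. Suppose that $\hat\tau(X)Y$ lies in an interval of length $R$ and that the dual multipliers lie in $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Let $u_t=\Pr(T=t)$. For large enough $n$, with probability $1-\delta$,

$$
|\hat{\mathcal V}^t(\hat\tau)-\mathcal V^t(\hat\tau)|=O\left(\frac{\bar\lambda\,C_{exp}}{u_t}\sqrt{\frac{\log(2/\delta)}{n}}\right),\qquad C_{exp}\ge e^{R/\underline\lambda}.\tag{1}
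$$

Two challenges remain.

***Challenge 1: The guarantee depends on an unknown multiplier.*** Boundedness does not keep the optimal multiplier away from zero, so a user cannot evaluate (1).

***Challenge 2: Bounds up to constants say little about the sample size.*** Without the multiplier assumption, the required sample size is exponential in the inverse accuracy [2]. A constant lost in the error therefore raises the sample size to a power.

**Contributions.** (1) We prove an exact form of the theorem, assuming only boundedness. Let $m$ be the size of arm $t$, let $\epsilon\ge5$ and $0<\Delta<1$, and let $s_\Delta<\Delta$ solve $\mathrm{kl}(\Delta\|s_\Delta)=\epsilon$, where $\mathrm{kl}$ is the binary KL divergence. Then

$$
\sup_P\ \Pr\left(\mathcal V^t(\hat\tau)-\hat{\mathcal V}^t(\hat\tau)>R\Delta\right)=(1-s_\Delta)^m\tag{2}
$$

whenever the right side is at most $1/2$. The same holds for every $\epsilon>0$ when $\Delta\ge12\sqrt{s_\Delta}$. (2) The bound holds without loss for data-driven radii, non-identically distributed observations and sampling without replacement. (3) We obtain an exactly minimax upper confidence bound, and the leading constants of the two-sided sample complexity. (4) Under the assumptions of (1), we reduce $C_{exp}/u_t$ to $\sqrt{C_{exp}/u_t}\,\log C_{exp}$.

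## 2 Background of the Distributionally Robust Value

The validation sample consists of $n$ i.i.d. triples $(X_i,T_i,Y_i)$ of covariates, binary treatment and outcome. The candidate $\hat\tau$ is trained on separate data. Fix an arm $t\in\{0,1\}$, put $Z=(1-2t)\hat\tau(X)Y$, and let $P$ be the law of $Z$ given $T=t$. We condition on $T_1,\dots,T_n$ throughout. Arm $t$ then supplies $m\ge1$ i.i.d. draws $Z_1,\dots,Z_m$ from $P$, with empirical law $\hat P$.

For $\epsilon>0$ define

$$
V_\epsilon(P):=\sup_{D_{KL}(Q\|P)\le\epsilon}\mathbb E^Q[Z]=\inf_{\lambda>0}\left\{\lambda\epsilon+\lambda\log\mathbb E^P[e^{Z/\lambda}]\right\}.\tag{3}
$$

The equality is the standard duality for bounded $Z$ [3, 4]. In this notation, $\mathcal V^t(\hat\tau)=V_\epsilon(P)$ and $\hat{\mathcal V}^t(\hat\tau)=V_\epsilon(\hat P)$.

**Assumption 2.1 (Boundedness).** $Z$ lies in a known interval of length $R>0$.

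Let $\mathcal P$ be the set of all laws on this interval. If $\hat\tau(x_0)\ne0$ for some $x_0$, every $P\in\mathcal P$ arises in a model with consistency, overlap and unconfoundedness. Indeed, take $X=x_0$, randomize $T$, and set $Y^0=Y^1=(1-2t)Z/\hat\tau(x_0)$. Our lower bounds therefore apply within the causal model of [1].

## 3 Related Work

**CATE estimator selection.** Selection metrics based on fitted nuisance functions are compared in [5, 6]. The DRM avoids these fits. Its radius is an estimated covariate divergence plus $5.2$ [1, Appendix C.1], so it is both large and data-dependent.

**Estimation of robust values.** Existing guarantees are of two kinds. **The first kind** depends on the distribution. It includes limit theorems [7] and root-$n$ bounds that involve a lower bound on a density or mass [8] or on the multiplier [1, 9]. **The second kind** is distribution-free. Duchi and Namkoong [10] treat Cressie–Read balls, and Bartl and Tangpi [11] treat law-invariant risk measures.

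The closest work is by Li [2], who bounds the sample complexity for every superlinear $\phi$-divergence. For KL and accuracy $R\Delta$, his upper and lower bounds are both exponential in $\epsilon/\Delta$. The exponent in his lower bound is $\epsilon/(4\Delta)$. We find the true exponents, together with the exact one-sided error at finite sample sizes.

**Tools.** The two-point instance in our lower bounds is the one used in [2, 10, 11]. Our contribution is to prove that no other distribution is worse. We use Kusuoka's representation [12], the variational formula for expected shortfall [13] and Csiszár's conditioning argument [14]. The robust value of a Bernoulli variable appears in [15] and, for KL, in [16]. Passing a confidence band through a monotone risk measure, as in Appendix A.4, is also a known technique [17].

## 4 The Exact Error of the Distributionally Robust Value

Section 4.1 reduces the error to binomial counts. Section 4.2 states the exact bound and its consequences.

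### 4.1 Capturing the Error by Tail Counts

**Definition 4.1.** For $s\in[0,1]$, let

$$
\Psi_\epsilon(s):=V_\epsilon(\mathrm{Bernoulli}(s))=\max\{r\in[0,1]:\mathrm{kl}(r\|s)\le\epsilon\}.
$$

Given $m$ and $\delta$, let

$$
p:=1-\delta^{1/m},\qquad \epsilon_{\min}:=\mathrm{kl}\big(\min\{1,12\sqrt p\}\,\big\|\,p\big).
$$

An event of probability $p$ is missed by the whole sample with probability exactly $\delta$. The condition $\epsilon\ge\epsilon_{\min}$ is equivalent to $\Psi_\epsilon(p)\ge\min\{1,12\sqrt p\}$. With $r=\min\{1,12\sqrt p\}$, we have

$$
\epsilon_{\min}\le r\log(r/p)\le r\log(144/r)\le\log144<5
$$

for all $m$ and $\delta$. For fixed $\delta$, this also gives $\epsilon_{\min}=O(m^{-1/2}\log m)$.

Write $S_P(z)=P(Z>z)$. Let $\sigma(x)=x\log(e/x)$ on $[0,1]$ and $\sigma(x)=1$ for $x>1$. We read $(1-q/s)_+$ as $0$ when $s=0$.

**Proposition 4.2.** *For any laws $P,Q$ on $[0,1]$,*

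$$
V_\epsilon(P)-V_\epsilon(Q)\le\int_0^1\Psi_\epsilon(S_P(z))\left(1-\frac{S_Q(z)}{S_P(z)}\right)_+dz.\tag{4}
$$

*If $h,q_0\in(0,1]$ and $h\log(2/q_0)\le\epsilon$, then also*

$$
V_\epsilon(Q)\ge h\int_0^1\sigma\big(S_Q(z)/q_0\big)\,dz.\tag{5}
$$

See Appendix A.1 for the proof.

When $Q=\hat P$, each integrand depends on the data through a single binomial count. Inequality (5) expresses that even a few large observations raise the empirical value sharply. Mixing it into (4) with weight $\sqrt p$ is what lets us reach every level $\delta\le1/2$.

### 4.2 Establishing the Exact Bound

**Step 1: Identifying the worst-case error.**

**Theorem 4.3 (Main result).** *Let Assumption 2.1 hold, and let $m\ge1$ and $0<\delta\le1/2$.*

*(a) For every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$
V_\epsilon(P)-V_\epsilon(\hat P)\le R\,\Psi_\epsilon(p)\qquad\text{for all }\epsilon\ge\epsilon_{\min}\text{ simultaneously}.
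$$

*This remains true if the $Z_i$ are independent with average law $P$, or are drawn without replacement from a finite population with law $P$.*

*(b) If $\epsilon\ge\epsilon_{\min}$ and $\Psi_\epsilon(p)<1$, then*

$$
\sup_{P\in\mathcal P}\Pr\big(V_\epsilon(P)-V_\epsilon(\hat P)>R\,\Psi_\epsilon(p)\big)=\delta.
$$

*For every $\epsilon>0$, replacing $\Psi_\epsilon(p)$ by any smaller number makes the supremum exceed $\delta$.*

*(c) For every $\epsilon\ge\epsilon_{\min}$ and $P\in\mathcal P$,*

$$
\Pr\big(V_\epsilon(\hat P)-V_\epsilon(P)>R\,\Psi_\epsilon(p)\big)\le\delta^2.
$$

See Appendix A.2 for the proof.

In the notation of (1), for $\epsilon\ge\epsilon_{\min}$ we obtain

$$
|\hat{\mathcal V}^t(\hat\tau)-\mathcal V^t(\hat\tau)|\le R\,\Psi_\epsilon(1-\delta^{1/m})
$$

with probability at least $1-\delta-\delta^2$. No smaller margin holds with probability $1-\delta$ for all $P$. Identity (2) is part (b) with $\delta=(1-s_\Delta)^m$. For fixed $\epsilon$ and $\delta$, the margin is asymptotic to $R\epsilon/\log m$.

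**Step 2: Comparing with all other procedures.** Procedures are taken to be non-randomized functions of $Z_1,\dots,Z_m$. Call $U$ *valid* if $\Pr(V_\epsilon(P)\le U)\ge1-\delta$ for every $P\in\mathcal P$.

**Corollary 4.4.** *For $m\ge1$, $0<\delta\le1/2$ and $\epsilon\ge\epsilon_{\min}$,*

$$
\min_{U\text{ valid}}\ \sup_{P\in\mathcal P}\ \mathbb E\,[U-V_\epsilon(P)]=R\,\Psi_\epsilon(p).
$$

*The minimum is attained by $U=V_\epsilon(\hat P)+R\,\Psi_\epsilon(p)$.*

See Appendix A.3 for the proof.

Thus the statistic that the DRM already computes becomes an exactly minimax upper bound after a constant shift.

For two-sided estimation, let $N_{\rm emp}(\Delta)$ be the least $m$ for which $V_\epsilon(\hat P)$ is within $R\Delta$ of $V_\epsilon(P)$ with probability at least $1-\delta$ for all $P\in\mathcal P$. Let $N_{\rm best}(\Delta)$ be the least $m$ for which some estimator has this property.

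**Theorem 4.5.** *Fix $\epsilon>0$ and $0<\delta\le1/2$. As $\Delta\to0$,*

$$
N_{\rm emp}(\Delta)\sim\frac{e\log(1/\delta)}{\Delta}\,e^{\epsilon/\Delta},\qquad N_{\rm best}(\Delta)\sim\frac{e\log(1/\delta)}{2\Delta}\,e^{\epsilon/(2\Delta)},
$$

*where $\sim$ means that the ratio tends to one.*

See Appendix A.4 for the proof.

**Discussion on the radius and the multiplier.** Theorem 4.3 needs some lower limit on the radius. As $\epsilon\downarrow0$, the robust value tends to the mean and $\Psi_\epsilon(p)\to p\le\log(1/\delta)/m$, whereas a sample mean can fluctuate at order $m^{-1/2}$. The next result covers the excluded radii and the setting of (1).

**Proposition 4.6.** *Let Assumption 2.1 hold, let $0<\delta\le1/2$, and put $\ell=\log(1/\delta)/m$. With probability at least $1-2\delta$,*

$$
|V_\epsilon(\hat P)-V_\epsilon(P)|\le RB\sqrt{2\ell}
$$

*in each of the following cases.*

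*(a) $\epsilon<\epsilon_{\min}$ and $B=12$.*

*(b) The infimum in (3) for $P$ is attained at $\lambda^*>0$, and $B=e^{R/(2\lambda^*)}$. Here the infima for $P$ and $\hat P$ may both be restricted to an interval $\Lambda\subseteq(0,\infty)$.*

See Appendix A.5 for the proof.

We have $m\ge nu_t/2$ outside an event of probability at most $e^{-nu_t/8}$. Under the assumptions of (1), part (b) then gives the bound

$$
2\underline\lambda\,\log(C_{exp})\sqrt{\frac{C_{exp}\log(1/\delta)}{nu_t}}.
$$

This removes $\bar\lambda$ and, up to the logarithm, takes the square root of $C_{exp}/u_t$. Related variance arguments are known for a fixed multiplier [18].

## 5 Numerical Illustration

By (2), the exact arm size needed for a one-sided margin $R\Delta$ is $\lceil\log\delta/\log(1-s_\Delta)\rceil$. The table evaluates this formula at $\epsilon=5.2$ and $\delta=0.05$.

| $\Delta$ | 0.9 | 0.75 | 0.5 | 0.25 |
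|---|---|---|---|---|
| Required $m$ (rounded) | $1.4\times10^3$ | $6.5\times10^3$ | $3.9\times10^5$ | $3.1\times10^{10}$ |

The validation sets in [1] have about 1008 units. At this size, the smallest valid distribution-free margin exceeds $0.93R$. This worst-case statement is compatible with good performance on particular datasets. It shows that a useful uniform guarantee at such radii needs information beyond boundedness.

## 6 Conclusion

For all radii above an explicit threshold, the empirical KL-robust value is least reliable when one rare extreme outcome goes unobserved. We proved that this case is exactly extremal at every sample size and every level $\delta\le1/2$. The resulting margin allows a data-driven radius and gives a minimax upper confidence bound.

**Limitations and future work.** Below $\epsilon_{\min}$ our bound is not exact, and the constant $12$ has not been optimized. The worst-case two-sided failure probability is located only between $\delta$ and $\delta+\delta^2$. Uniformity in the radius is proved only for underestimation. Unbounded outcomes and the exact worst-case regret of selection among several candidates are left open.

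## Appendix A: Proofs

By translation and scaling, take $Z\in[0,1]$ and $R=1$. We drop the subscript $\epsilon$ when it is fixed. We repeatedly use

$$
r\log(r/s)-r+s\le\mathrm{kl}(r\|s)\le r\log(r/s),\qquad 0<s\le r\le1.\tag{6}
$$

### A.1 Proof of Proposition 4.2

Let $\xi$ be the nonincreasing quantile function of $P$ on $(0,1)$, so that $\xi(u)>z$ exactly when $u<S_P(z)$. For a nonincreasing probability density $w$ on $(0,1)$, put $g_w(s)=\int_0^sw$ and $\mathrm{Ent}(w)=\int w\log w$. Fubini's theorem and the Gibbs inequality give

$$
\int_0^1g_w(S_P(z))\,dz=\int_0^1\xi w\le\lambda\,\mathrm{Ent}(w)+\lambda\log\mathbb E^P[e^{Z/\lambda}],\tag{7}
$$

with equality for $w_\lambda\propto e^{\xi/\lambda}$. We claim that

$$
V(P)=\sup_{\mathrm{Ent}(w)\le\epsilon}\int_0^1g_w(S_P(z))\,dz.\tag{8}
$$

Inequality (7) gives "$\ge$". For the converse, the objective $F(\lambda)$ in (3) has continuous derivative $\epsilon-\mathrm{Ent}(w_\lambda)$, which tends to $\epsilon$ as $\lambda\to\infty$. If the derivative vanishes at some $\lambda$, then $w_\lambda$ is feasible and has value $F(\lambda)\ge V(P)$. Otherwise every $w_\lambda$ is feasible, with value at least $V(P)-\lambda\epsilon$, and we let $\lambda\downarrow0$.

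Applying (8) to Bernoulli laws shows that $g_w\le\Psi$ for feasible $w$. Since $g_w$ is concave and nondecreasing with $g_w(0)=0$,

$$
g_w(s)-g_w(q)\le g_w(s)(1-q/s)_+.\tag{9}
$$

Together with (8), this proves (4).

For (5), take $w_0(u)=q_0^{-1}\log(q_0/u)\mathbf 1\{u<q_0\}$. Then $g_{w_0}(q)=\sigma(q/q_0)$, and Jensen's inequality gives $\mathrm{Ent}(w_0)\le\log\int w_0^2=\log(2/q_0)$. By convexity of $\mathrm{Ent}$, the density $1-h+hw_0$ is feasible in (8). ∎

### A.2 Proof of Theorem 4.3

By (3), $\Psi$ is concave. It is continuous, increases strictly from $0$ to $1$ on $[0,e^{-\epsilon}]$, and equals $1$ afterwards. The first lemma bounds its growth.

**Lemma A.1.** *Let $0<p<1$, $\Delta=\Psi(p)$ and $1\le y\le1/p$.*

*(i) If $0<\vartheta\le\log\max\{\Delta/p,\ 4(\Delta^2/p-1)\}$, then $\Psi(yp)\le\Delta\,(1+(y-1)/\vartheta)$.*

*(ii) For $k\ge2$ and $C_k=1+e^k/4$, we have $\Psi(yp)\le\max\{\Delta y^{1/k},\sqrt{C_k\,yp}\}$. Here $C_2<3$, $C_4<16$ and $C_5<39$.*

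*Proof.* Let $0<s<e^{-\epsilon}$, $r=\Psi(s)$ and $\theta=\log\frac{r(1-s)}{s(1-r)}$. Differentiating $\mathrm{kl}(r\|s)=\epsilon$ gives

$$
\frac{s\Psi'(s)}{\Psi(s)}=\frac{r-s}{r(1-s)\theta}\le\frac1\theta .
$$

Moreover,

$$
e^\theta=\frac{r^2/s-r^2}{r(1-r)}\ge\max\{r/s,\ 4(r^2/s-1)\}.
$$

Part (i) follows from the tangent line at $p$, and is trivial if $\Delta=1$.

For (ii), the displays show that $s\Psi'(s)/\Psi(s)\le1/k$ almost everywhere on $\{s:\Psi(s)^2\ge C_ks\}$. Let $s_1$ be the last point of $[p,yp]$ with $\Psi(s_1)^2\le C_ks_1$, or $s_1=p$ if there is none. Integration gives $\Psi(yp)\le\Psi(s_1)(yp/s_1)^{1/k}$. This is at most $\sqrt{C_kyp}$ in the first case and equals $\Delta y^{1/k}$ in the second. ∎

From now on, $p=1-\delta^{1/m}$ and $\mu:=mp/(1-p)$. Note that $mp\le\log(1/\delta)\le\mu$, so $\mu>1/2$. For every $s\in[0,1]$,

$$
(1-s)^m=\delta\Big(1-\frac{s-p}{1-p}\Big)^m\le\delta\,e^{-\mu(s/p-1)}.\tag{10}
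$$

For $v\in[0,1]$, define

$$
\eta(v):=\sup_{a\ge0}\{1-e^{-a}-a(1-v)\}=v+(1-v)\log(1-v)=\sum_{i\ge2}\frac{v^i}{i(i-1)}.
$$

**Lemma A.2.** *Let $K\sim\mathrm{Bin}(m,s)$ with $s=yp>0$, and let $A$ be any event with $\Pr(A)\ge\delta$. Then $v:=\mathbb E[(1-K/(ms))_+\mid A]$ satisfies $y\,\eta(v)\le1$. In particular, $v\le\sqrt{2/y}$.*

*Proof.* Assume $v>0$. Let $A'=A\cap\{K<ms\}$, $\omega=\Pr(A'\mid A)$ and $v'=v/\omega$. Then $\mathbb E[K\mid A']=ms(1-v')\le\mu y(1-v')$. For $a\ge0$, Jensen's inequality and (10) give

$$
\omega\delta\,e^{-a\mu y(1-v')}\le\mathbb E e^{-aK}=\big(1-s(1-e^{-a})\big)^m\le\delta\,e^{-\mu(y(1-e^{-a})-1)}.
$$

Taking logarithms and optimizing over $a$ yields

$$
y\eta(v')\le1+\mu^{-1}\log(1/\omega)\le1+2\log(1/\omega)\le\omega^{-2}.
$$

The series for $\eta$ shows that $\eta(v)\le\omega^2\eta(v')$ and $\eta(v)\ge v^2/2$. ∎

If $p\ge1/144$, then $\Psi_\epsilon(p)=1$ for all $\epsilon\ge\epsilon_{\min}$, and parts (a) and (c) are trivial. For those parts we therefore assume $p<1/144$ and set

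$$
\alpha=\sqrt p<\tfrac1{12},\qquad\vartheta=\max\{6,\log(12/\alpha)\},\qquad q_0=2\alpha^3.
$$

Note that $\alpha\vartheta\le1/2$. Define $\psi(y)=1$ for $y\le1$, and

$$
\psi(y)=\min\Big\{1+\frac{y-1}{\vartheta},\ \max\big\{y^{1/4},\tfrac13\sqrt y\big\},\ \frac1{12\alpha}\Big\}\qquad\text{for }y>1.
$$

Finally, let

$$
H(s,q)=\psi(s/p)\big[\alpha+(1-\alpha)(1-q/s)_+\big]-\frac\alpha3\,\sigma(q/q_0).
$$

This function does not depend on the radius. The next lemma is the main step of the proof.

**Lemma A.3.** *If $s\in[0,1]$, $K\sim\mathrm{Bin}(m,s)$ and $\Pr(A)\ge\delta$, then $\mathbb E[H(s,K/m)\mid A]\le1$.*

*Proof.* Write $H=H(s,K/m)$ and $y=s/p$. If $y\le1$, then $H\le1$. So let $y>1$, take $v$ as in Lemma A.2, and put

$$
j=1-\frac1y,\qquad j_1=\frac{3}{2(\vartheta-1)}\le\frac3{10},\qquad c=(1-\alpha)\frac{\vartheta+y-1}{y}=(1-\alpha)\big(\vartheta-(\vartheta-1)j\big).
$$

The bound $\psi(y)\le1+(y-1)/\vartheta$ gives

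$$
\vartheta(H-1)\le y-1-cy\min\Big\{1,\frac K{ms}\Big\}-\frac{\vartheta\alpha}3\,\sigma\Big(\frac K{mq_0}\Big).\tag{11}
$$

*Case 1: $0<j\le j_1$.* Here $y\le10/7$, $s<1/100$ and

$$
c\ge(1-\alpha)(\vartheta-3/2)\ge\vartheta-2\ge4.
$$

Let $x=\mu(y-1)$ and $\Phi=(1+\mu\vartheta(H-1))_+$. It suffices to show $\mathbb E\Phi\le\delta$, because then

$$
1+\mu\vartheta\,(\mathbb E[H\mid A]-1)\le\mathbb E\Phi/\Pr(A)\le1.
$$

If $K\ge ms$, then (11) gives $1+\mu\vartheta(H-1)\le1-4\mu<0$, so $\Phi=0$. If $K<ms$, we use $\mu y\ge ms$ and $\mu\vartheta\alpha/3\ge mq_0$. In both cases,

$$
\Phi\le(1+x-cK-G_K)_+,\qquad G_k:=mq_0\,\sigma\Big(\frac{k}{mq_0}\Big)\ge0.
$$

By (10), the event $K=0$ contributes at most $\delta(1+x)e^{-x}\le\delta$ to $\mathbb E\Phi$. If $x\le3$, no other value of $K$ contributes, and we are done.

If $x>3$, the contribution of $K=0$ is at most $4e^{-3}\delta<\delta/5$. For $k\ge1$ we have $G_k\ge k\log(emq_0/k)$. Also, $k!\ge e(k/e)^k$ and (10) give

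$$
\Pr(K=k)\le\frac{\delta e^{-x}}e\Big(\frac{ems}{k(1-s)}\Big)^k.
$$

Since $(1+z)_+\le e^z$, the event $K=k$ contributes at most $\delta\rho^k/e$, where

$$
\rho=\frac{se^{-c}}{(1-s)q_0}\le\frac{ye^2}{24(1-s)}<\frac12.
$$

Here we used $s=y\alpha^2$ and $e^{-c}\le e^{2-\vartheta}\le e^2\alpha/12$. Hence $\mathbb E\Phi\le(1/5+1/e)\delta<\delta$.

*Case 2: $j_1\le j\le3/4$.* Lemma A.2, with $a=c/2$ in the definition of $\eta$, gives $c(1-v)\ge2j-2e^{-c/2}$. By (11),

$$
\vartheta\,(\mathbb E[H\mid A]-1)\le y\big(j-c(1-v)\big)\le y\,(2e^{-c/2}-j).
$$

It remains to show that $c+2\log(j/2)\ge0$. This expression is concave in $j$, so we check the two endpoints. At $j=3/4$ it is at least

$$
\tfrac{11}{12}\cdot\tfrac94-2\log\tfrac83>2.06-1.97>0.
$$

At $j=j_1$ it is at least $\frac{11}{12}(\vartheta-\frac32)-2\log\frac{4(\vartheta-1)}3$. This is increasing for $\vartheta\ge6$, and at $\vartheta=6$ it exceeds $4.12-3.80>0$.

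*Case 3: $j\ge3/4$, that is, $y\ge4$.* We have $\mathbb E[H\mid A]\le\frac1{12}+\psi(y)v$. If $\psi(y)v>\frac{11}{12}$, then $v>\frac{11}4y^{-1/2}$ or $v>\frac{11}{12}y^{-1/4}$. The first alternative contradicts $v\le\sqrt{2/y}$. The second gives

$$
y\eta(v)\ge y\Big(\frac{v^2}2+\frac{v^3}6\Big)>\Big(\frac{11}{12}\Big)^2+\frac{\sqrt2}6\Big(\frac{11}{12}\Big)^3>0.84+0.18>1,
$$

which also contradicts Lemma A.2. ∎

**Proof of part (a).** Let $\epsilon\ge\epsilon_{\min}$ and $\Delta=\Psi_\epsilon(p)\ge12\alpha$. Then $\Delta/p\ge12/\alpha$ and $4(\Delta^2/p-1)\ge572>e^6$. Lemma A.1, with $k=4$ in part (ii), and the bound $\Psi_\epsilon\le1$ give

$$
\Psi_\epsilon(s)\le\Delta\,\psi(s/p)\qquad\text{for all }s\in[0,1].
$$

By (6),

$$
\epsilon\ge\mathrm{kl}(\Delta\|p)\ge\Delta\log\frac{12}{e\alpha}\ge\Delta\log\frac1\alpha=\frac\Delta3\log\frac2{q_0}.
$$

So (5) applies with $h=\Delta/3$. Now write

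$$
V_\epsilon(P)-V_\epsilon(\hat P)=(1-\alpha)\big(V_\epsilon(P)-V_\epsilon(\hat P)\big)+\alpha V_\epsilon(P)-\alpha V_\epsilon(\hat P).
$$

Bound the first term by (4), the second by (4) with $Q$ the point mass at zero, and the third by (5). With $K(z)=\#\{i:Z_i>z\}$, we obtain

$$
\frac{V_\epsilon(P)-V_\epsilon(\hat P)}{\Psi_\epsilon(p)}\le I:=\int_0^1H\big(S_P(z),K(z)/m\big)\,dz\qquad\text{for all }\epsilon\ge\epsilon_{\min}.
$$

Suppose that $A=\{I>1\}$ has probability at least $\delta$. Since $K(z)\sim\mathrm{Bin}(m,S_P(z))$, Lemma A.3 and Fubini's theorem give $\mathbb E[I\mid A]\le1$. This is a contradiction, which proves (a) for i.i.d. samples.

Under the other two sampling schemes, $K(z)$ is a Poisson-binomial or hypergeometric count $K'$ with mean $ms$, where $s=S_P(z)$. Hoeffding's comparison theorems [19, Theorem 3; 20, Theorem 4] state that $\mathbb Ef(K')\le\mathbb Ef(K)$ for convex $f$ and $K\sim\mathrm{Bin}(m,s)$.

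Realize $K$ on an atomless space. Apply Lemma A.3 to an event of probability $\delta$ on which $H(s,K/m)$ is largest, and let $a$ be the corresponding threshold. This gives

$$
a+\delta^{-1}\mathbb E\big(H(s,K/m)-a\big)_+\le1.
$$

Since $H(s,\cdot)$ is convex, the same inequality holds for $K'$. It implies $\mathbb E[H(s,K'/m)\mid A]\le1$ whenever $\Pr(A)\ge\delta$, and the argument above applies. ∎

**Proof of part (b).** Under $\mathrm{Bernoulli}(s)$, the sample is all zeros with probability $(1-s)^m$, and the error is then $\Psi(s)$. If $\Psi(p)<1$, letting $s\downarrow p$ shows that the supremum is at least $\delta$. Part (a) gives the reverse inequality. A threshold below $\Psi(p)$ is also below $\Psi(s)$ for some $s<p$, and then $(1-s)^m>\delta$. ∎

**Proof of part (c).** Let $\Delta=\Psi(p)\ge12\sqrt p$ and $A=\{V(\hat P)>V(P)+\Delta\}$, and assume $\Pr(A)>0$. Put $Q=\mathbb E[\hat P\mid A]$.

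The law of the sample given $A$ has divergence $\log(1/\Pr(A))$ from $P^{\otimes m}$, and all its marginals equal $Q$. Superadditivity of the divergence gives, as in [14],

$$
m\,D_{KL}(Q\|P)\le\log(1/\Pr(A)).
$$

Jensen's inequality in (3) gives $V(Q)\ge\mathbb E[V(\hat P)\mid A]>V(P)+\Delta$. By (4) with the two laws exchanged, there is a $z$ such that $q=S_Q(z)$ and $v=1-S_P(z)/q$ satisfy $\Psi(q)v>\Delta$. In particular, $v>0$ and $y:=q/p>1$.

Let $\chi(v)=-\log(1-v)-v=\sum_{i\ge2}v^i/i$. Data processing and (6) give

$$
\log(1/\Pr(A))\ge mq\,\chi(v)\ge(1-p)\,y\chi(v)\log(1/\delta).\tag{12}
$$

By Lemma A.1(ii), for every $k\ge2$,

$$
y\ge\min\Big\{v^{-k},\ \frac{\Delta^2}{C_k\,p\,v^2}\Big\}.\tag{13}
$$

If $v<1/4$, take $k=4$ and use $\chi(v)\ge v^2/2$. This gives $y\chi(v)\ge9/2$.

If $v\ge1/4$, take $k=5$. Let $D=\sum_{i=2}^{11}1/i>2.019$. The weighted AM–GM inequality gives $\chi(v)\ge Dv^{10/D}\ge Dv^5$. Also $\chi(v)\ge v^2/2+v^3/3\ge\frac7{12}v^2$. Hence

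$$
y\chi(v)\ge\min\Big\{D,\ \frac{144}{39}\cdot\frac7{12}\Big\}>2.019.
$$

Since $\frac{143}{144}\cdot2.019>2$, inequality (12) gives $\Pr(A)\le\delta^2$ in both cases. ∎

### A.3 Proof of Corollary 4.4

The proposed bound is valid by Theorem 4.3(a). Jensen's inequality in (3) gives $\mathbb EV(\hat P)\le V(P)$, so its expected excess is at most $\Psi(p)$.

Conversely, let $U$ be valid. For $s<p$, the all-zero sample has probability greater than $\delta$ under $\mathrm{Bernoulli}(s)$. Hence $U(0,\dots,0)\ge\Psi(s)$, and by continuity $U(0,\dots,0)\ge\Psi(p)$. Under the point mass at zero, the expected excess of $U$ is therefore at least $\Psi(p)$. ∎

### A.4 Proof of Theorem 4.5

Let $s_\Delta=\Psi^{-1}(\Delta)$. By (6), $s_\Delta/\Delta\le e^{-\epsilon/\Delta}\to0$ as $\Delta\to0$. The equation $\mathrm{kl}(\Delta\|s_\Delta)=\epsilon$ then gives $\log(\Delta/s_\Delta)=\epsilon/\Delta+1+o(1)$. Thus

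$$
s_\Delta\sim\frac\Delta e\,e^{-\epsilon/\Delta}\quad(\Delta\to0),\qquad\Psi(p)\sim\frac{\epsilon}{\log(1/p)}\quad(p\to0).\tag{14}
$$

We next construct the estimator for $N_{\rm best}$. Fix $\beta\in(0,1/2]$. For real $k\ge1$, put

$$
\gamma(k)=\frac{\log(4k^2/\beta)}k,\qquad\zeta(k)=\sqrt{2\gamma(k)}+\gamma(k),\qquad b(k)=\frac km\,e^{-\zeta(k)},
$$

and set $b(0)=0$. The function $\zeta$ is decreasing, while $k\zeta(k)$ and $b(k)$ are increasing. Let $\check P$ be the law on $[0,1]$ with $S_{\check P}(z)=b(K(z))$ for $z\in[0,1]$.

**Lemma A.4.** *For $m\ge m_0(\epsilon,\delta,\beta)$ and every $P\in\mathcal P$, with probability at least $1-\delta-\beta$,*

$$
0\le V(P)-V(\check P)\le\Psi(p).
$$

*Proof.* Write $Z_i=\xi(U_i)$ with independent uniform $U_i$, whose order statistics are $U_{(1)}\le\dots\le U_{(m)}$. With $\zeta=\zeta(k)$, the Chernoff bound gives

$$
\Pr\big(U_{(k)}<b(k)\big)\le e^{-k(\zeta-1+e^{-\zeta})}\le e^{-k\zeta^2/(2+\zeta)}\le\frac\beta{4k^2}.
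$$

So with probability at least $1-\beta$, we have $U_{(k)}\ge b(k)$ for all $k$. On this event $S_{\check P}\le S_P$, and (4) gives $V(\check P)\le V(P)$.

For the upper inequality, we use (4) and condition on the failure event as in Theorem 4.3(a). It suffices to show that

$$
\Psi(s)\,\tilde v\le\Psi(p),\qquad\text{where }\tilde v:=\mathbb E[(1-b(K)/s)_+\mid A],\tag{15}
$$

whenever $K\sim\mathrm{Bin}(m,s)$ and $\Pr(A)\ge\delta$. This is trivial if $y=s/p\le1$.

Let $L=\log(1/\delta)$. For large $m$ we have $L/2\le mp\le L$ and, by (14), $\Psi(p)\ge4p^{1/4}$. Lemma A.1(ii) then gives $\Psi(yp)\le\Psi(p)y^{1/4}$ for $y\ge1$.

If $\nu=ms\ge1$, the monotonicity properties above and $e^{-\zeta}\ge1-\zeta$ give $mb(K)\ge\min\{K,\nu\}-\nu\zeta(\nu)$. By Lemma A.2, there is a constant $y_0=y_0(\delta,\beta)$ such that

$$
\tilde v\le\sqrt{2/y}+\zeta(yL/2)\le y^{-1/4}\qquad\text{for }y\ge y_0.
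$$

This proves (15) for $y\ge y_0$.

For $1<y<y_0$, inequality (10) gives $\Pr(K=0\mid A)\le e^{-L(y-1)}$. Therefore

$$
\tilde v\le1-\min\Big\{1,\frac{e^{-\zeta(1)}}{y_0L}\Big\}\big(1-e^{-L(y-1)}\big)\le1-\kappa(y-1)
$$

for some $\kappa=\kappa(\delta,\beta)>0$. Since $\Psi(p)/p\to\infty$, Lemma A.1(i) gives $\Psi(yp)\le\Psi(p)(1+\kappa(y-1))$ for large $m$. Multiplying the two bounds proves (15). ∎

**Upper bounds.** By Lemma A.4, the estimator $V(\check P)+\Psi(p)/2$ has error at most $\Psi(p)/2$ with probability at least $1-\delta-\beta$.

For the empirical value, (13) gives

$$
y\chi(v)\ge\min\Big\{\sum_{i=2}^k\frac1i,\ \frac{\Psi(p)^2}{2C_kp}\Big\}
$$

for every integer $k\ge2$. Let $m\to\infty$ and then $k\to\infty$. By (12) and (14), the probability in Theorem 4.3(c) tends to zero uniformly in $P$. So $V(\hat P)$ has error at most $\Psi(p)$ with probability at least $1-\delta-o(1)$.

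Apply both statements at a level $\delta'<\delta$, with $\beta=\delta-\delta'$, and use $1-\delta'^{1/m}\le\log(1/\delta')/m$. For small $\Delta$, this gives

$$
N_{\rm emp}(\Delta)\le\Big\lceil\frac{\log(1/\delta')}{s_\Delta}\Big\rceil,\qquad N_{\rm best}(\Delta)\le\Big\lceil\frac{\log(1/\delta')}{s_{2\Delta}}\Big\rceil.
$$

**Lower bounds.** The all-zero sample under $\mathrm{Bernoulli}(s)$, with $s\downarrow s_\Delta$, shows that the empirical value needs $(1-s_\Delta)^m\le\delta$. Any successful estimator must output at most $\Delta$ on the all-zero sample, because $P$ may be the point mass at zero. It then fails on that sample whenever $s>s_{2\Delta}$, which forces $(1-s_{2\Delta})^m\le\delta$.

Letting $\Delta\to0$ and then $\delta'\uparrow\delta$, and using (14), completes the proof. ∎

### A.5 Proof of Proposition 4.6

We show that each one-sided error exceeds $B\sqrt{2\ell}$ with probability at most $\delta$. Recall that $p\le\ell$.

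**Part (a).** Here $\Psi(p)<12\sqrt p$, so Lemma A.1(ii) with $k=2$ gives $\Psi(s)\le12\sqrt{\max\{s,p\}}$. For any event $A$ with $\Pr(A)\ge\delta$, inequality (4) and Lemma A.2 give

$$
\mathbb E[V(P)-V(\hat P)\mid A]\le\sup_s\Psi(s)\min\{1,\sqrt{2p/s}\}\le12\sqrt{2\ell}.
$$

Hence the underestimation event has probability less than $\delta$.

Suppose the overestimation event has probability at least $\delta$. The argument leading to (12) produces $q$ and $v\in(0,1]$ with $\Psi(q)v>12\sqrt{2\ell}$ and $qv^2/2\le\ell$. These inequalities contradict the bound on $\Psi$.

**Part (b).** Let $w=w_{\lambda^*}$ and $d=\epsilon-\mathrm{Ent}(w)=F'(\lambda^*)$. Optimality gives $(\lambda-\lambda^*)d\ge0$ for all $\lambda\in\Lambda$. Applying (7) to both laws yields

$$
V(P)=\lambda^*d+\int_0^1g_w(S_P)\,dz,\qquad V(\hat P)\ge\lambda^*d+\int_0^1g_w(S_{\hat P})\,dz.
$$

Since $w\le B^2$, we have $g_w(s)\le\min\{1,B^2s\}\le B\sqrt s$. Inequality (9) and Lemma A.2 now bound the underestimation as in part (a).

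For overestimation, let $W=e^{Z/\lambda^*}/\mathbb E^P[e^{Z/\lambda^*}]$. Evaluating the empirical objective at $\lambda^*$ gives

$$
V(\hat P)-V(P)\le\frac1m\sum_{i=1}^m\lambda^*(W_i-1).
$$

The variable $W$ has mean one and lies in $[a,B^2a]$ for some $a\le1$. Therefore

$$
\mathrm{Var}(W)\le(B^2a-1)(1-a)\le\frac{(B^2-1)^2}{4B^2}.
$$

Since $\lambda^*(B^2-1)\le B^2$, the summands are at most $B^2$ and have variance at most $B^2/4$. By Bernstein's inequality, their average is at most $B\sqrt{\ell/2}+B^2\ell/3$ with probability at least $1-\delta$. This is at most $B\sqrt{2\ell}$ when $B\sqrt{2\ell}\le1$. Otherwise the claim is trivial, because the two values differ by at most one. ∎
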